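# On the Observation Closest to a Typical Point in High and Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Among $n$ i.i.d. random vectors with a log-concave law $\mu$, let $X_n^*(x)$ be the one closest to $x$ in Euclidean distance. For isotropic $\mu$ on $\mathbb R^d$ we prove that $|X_n^*(x)-x|$ has a Weibull law up to an error $C(\log n)^{-1/5}$, for all $x$ outside a set of $\mu$-measure $C(\log n)^{-1/5}$. The constant $C$ is universal, and no relation between $n$ and $d$ is assumed. The Weibull index is of order $\sqrt{d\min(d,\log n)}$.

For a fixed log-concave law on an infinite-dimensional Hilbert space, not carried by a closed hyperplane, the finite-dimensional projections of $X_n^*(x)$ are asymptotically normal after centring and scaling. They are asymptotically independent of the distance, which has a Gumbel limit. This convergence holds in $\mu$-probability with respect to $x$.

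The first result determines what nearest neighbour estimators of dimension measure on isotropic log-concave data.

**Contents.**

1. Introduction
2. Regular Variation Uniformly in the Dimension
3. The Normal Limit in Infinite Dimension
4. Dimension Estimation

Acknowledgement

References

*Keywords and phrases:* nearest neighbour, regular variation, log-concave measure, stochastic localization, intrinsic dimension.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $X_n^*(x)$ be the observation nearest to a point $x$. For a fixed law in a fixed finite dimension, de Haan and Resnick (1979) showed that $X_n^*(x)-x$ has a nondegenerate limit under scaling exactly when $\mu$ is regularly varying at $x$. The modulus of the limit then has the Weibull tail $e^{-u^\alpha}$ and is independent of the direction. Where $\mu$ has a positive continuous density, $\alpha=d$, and the limit is normal only for $d=2$.

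That approximation rests on the nearest observation being so close to $x$ that the density is nearly constant in between. This requires $n$ to be at least exponential in $d$, and in infinite dimension there is no Lebesgue density at all. The Weibull law is nevertheless the working model for nearest neighbour distances in high dimension (Levina and Bickel, 2004; Amsaleg et al., 2015; Facco et al., 2017). Is it valid when the closest observation is not close? If so, what is its index, and what becomes of the observation itself?

The earlier results known to us in growing or infinite dimension use independent coordinates; cf. Biau and Mason (2013), Lifshits (1997) and Mas (2009). We assume only log-concavity and a typical position of $x$, together with isotropy when the dimension varies. This is the setting of the central limit theorem for convex sets (Klartag, 2007), but we need probabilities of order $1/n$ for every $n$, far beyond the range of normal approximation.

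Section 2 proves the Weibull law for isotropic log-concave $\mu$, uniformly in $d$ and $\mu$, and finds the order of its index. Section 3 treats a fixed log-concave law on an infinite-dimensional Hilbert space, where the normal limit of the plane reappears. Section 4 gives the consequences for estimation.

## 2. Regular Variation Uniformly in the Dimension.

A probability measure on a separable Hilbert space is *log-concave* if
$$\mu((1-s)A+sB)\ge\mu(A)^{1-s}\mu(B)^s$$
for compact $A,B$ and $0<s<1$. This property is preserved by continuous affine maps and by multiplication with log-concave functions. In $\mathbb R^d$, a law not carried by a hyperplane is log-concave iff it has a log-concave density (Borell, 1974). It is *isotropic* if it has mean $0$ and covariance $I$.

If $\mu$ is log-concave and not a point mass, then $r\mapsto\mu(B(x,r))$ is log-concave and continuous. Hence ties have probability zero. Define $r_n(x)$ and the *local index* $\iota_x(r)$ by
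$$\mu(B(x,r_n(x)))=\frac1n,\qquad \iota_x(r)=\frac{d\log\mu(B(x,r))}{d\log r},$$
using right derivatives. The letters $c,C$ and the symbols $O$, $\asymp$ refer to universal positive constants, which may change from line to line.

**Theorem 1.** *Let $n\ge2$, $d\ge1$, and let $\mu$ be isotropic and log-concave on $\mathbb R^d$. Put*
$$\varepsilon=(\log n)^{-1/5},\qquad N=\min(d,\log n).$$
*There is a Borel set $G$ with $\mu(G)\ge1-C\varepsilon$ such that every $x\in G$ has an index $\alpha=\alpha_n(x)$ with*
$$c\sqrt{dN}\le\alpha\le C\sqrt{dN}$$
*and the following properties.*

(i) *$|\iota_x(r)/\alpha-1|\le C\varepsilon$ for all $r$ with $|\log(n\mu(B(x,r)))|\le1/\varepsilon$.*

(ii) $\displaystyle\sup_{u>0}\Big|P\big[\,|X_n^*(x)-x|>u\,r_n(x)\big]-e^{-u^\alpha}\Big|\le C\varepsilon.$

Log-concavity alone allows $\log\mu(B(x,r))$ to have a sharp bend at the level $1/n$; see the first example below. We show that a bend forces a certain variance to be small. Where that variance is small, it is strongly subharmonic in $x$, and so it is unlikely to be small at a random $x$.

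We use the following known results.

**(A)** If a law $\nu$ has density $e^{-\beta|y-x|^2/2}$ times a log-concave function, then $\operatorname{Var}_\nu\varphi\le\beta^{-1}E_\nu|\nabla\varphi|^2$ (Brascamp and Lieb, 1976).

**(B)** If $X$ is isotropic and log-concave in $\mathbb R^d$, then $\operatorname{Var}|X|^2\le Cd$ (the thin-shell theorem; Klartag and Lehec, 2025).

**(C)** The density of such an $X$ is at most $C^d$ (the slicing theorem of Klartag and Lehec, 2024, with Fradelizi, 1997).

**(D)** An isotropic log-concave density on $\mathbb R$ is at most $1$ everywhere and at least $c$ on $[-1/9,1/9]$. Its fourth moment is at most $C$, and each half-line ending at $0$ has mass at least $1/e$ (Lovász and Vempala, 2007, Section 5).

Also, because the normal law maximizes entropy for given covariance, a density bounded by $M$ on $\mathbb R^d$ has covariance $\Sigma$ satisfying
$$(\det\Sigma)^{1/d}\ge cM^{-2/d}.\tag{1}$$

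### The tilted laws

In this subsection $\mu$ is any log-concave law on a separable Hilbert space, other than a point mass. For a point $x$ and $\beta>0$ put
$$S(y)=\tfrac12|y-x|^2,\qquad Z(x,\beta)=\int e^{-\beta S}d\mu,\qquad \nu=\nu_{x,\beta}=Z^{-1}e^{-\beta S}\mu .$$
Let $b$ and $\Sigma$ be the mean and covariance of $\nu$. Write $\bar y=y-b$, $U=\beta(S-E_\nu S)$, and
$$q=E_\nu U^2=\beta^2\partial_\beta^2\log Z,\qquad \sigma^2=1+q,\qquad K=-\beta E_\nu S-\log Z .$$
All of these depend on $(x,\beta)$. Applying (A) to finite-dimensional marginals gives $\Sigma\le I/\beta$.

The quantity $K$ is the relative entropy of $\nu$ with respect to $\mu$, and $\beta\,\partial_\beta K=q>0$. As $\beta\to\infty$, $\nu$ concentrates near the point of the support nearest to $x$, which is not an atom. Thus $K$ increases from $0$ to $\infty$, and we may define $\beta_n(x)$ by
$$K(x,\beta_n(x))=\log n .$$

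**Lemma 1.**

(a) *$E_\nu U^4\le C\sigma^4$, and $1/\sigma$ is a $C$-Lipschitz function of $\log\beta$.*

(b) *Let $\beta=\beta_n(x)$ and suppose $\sigma\ge C$. Put $F(t)=\mu(\beta S\le t)$ and $m=\beta E_\nu S+1$. Whenever $|\log nF(t)|\le c\sigma$, we have*
$$|t-m|\le\sigma,\qquad |(\log F)'(t)-1|\le C/\sigma .$$
*The solution of $nF(t)=1$ is $m+O(\log\sigma)$.*

**Proof:** Let $Y$ have law $\nu$, let $\eta$ be an independent standard exponential variable, and put $T=\beta S(Y)+\eta$. The law of $(Y,T)$ is
$$Z^{-1}e^{-t}\,1_{\{\beta S(y)\le t\}}\,\mu(dy)\,dt.\tag{2}$$
Hence $T$ has the log-concave density $p(t)=Z^{-1}e^{-t}F(t)$, with mean $m$ and variance $\sigma^2$.

By Jensen's inequality and (D), $E_\nu U^4\le E(T-m)^4\le C\sigma^4$. Therefore $|\beta\partial_\beta\sigma^2|=|2q-E_\nu U^3|\le C\sigma^3$, which proves (a).

By (D), $p\asymp1/\sigma$ on $|t-m|\le\sigma/9$. Concavity then gives
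$$|(\log F)'-1|=|(\log p)'|\le C/\sigma\qquad\text{for }|t-m|\le\sigma/18.$$
Since $K=\log n$, we have $\log nF(m)=1+\log p(m)=O(\log\sigma)$. Part (b) follows from these two estimates and the monotonicity of $F$. ∎

### Estimates for isotropic laws

Now let $\mu$ be isotropic on $\mathbb R^d$ with density $f=e^{-V}$, and let $X$ have law $\mu$. Write $L=\log n$ and $V_0=\min V$, taking $V$ lower semicontinuous. If $V(x_0)=V_0$, then $f((y+x_0)/2)\ge\sqrt{f(y)f(x_0)}$. Integration in $y$ gives
$$E\,e^{(V(X)-V_0)/2}\le2^d.\tag{3}$$
By (3) and (B), the convex set
$$\Omega=\{x:\ V(x)\le V_0+4d,\ |x|^2\le2d\}$$
has measure at least $1-C/d$. In Lemmas 2 to 5 we assume that $N$ exceeds a large universal constant. Put $\kappa=\kappa(\beta)=\min(1,1/\beta)$.

**Lemma 2.** *For $x\in\Omega$ and $\beta>0$,*
$$\log Z=\tfrac d2\log\kappa+O(d),\qquad(\det\Sigma)^{1/d}\ge c\kappa,\qquad E_\nu S\asymp\kappa d .$$
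*In particular $K=\frac d2\log\beta+O(d)$ for $\beta\ge1$.*

**Proof:** The upper bound for $Z$ follows from $Z\le1$ and (C).

For the lower bound, integrate over $(1-\sqrt\kappa)x+\sqrt\kappa\,\Omega\subset\Omega$. On this set $f\ge e^{-4d}\sup f$ and $\beta S\le4d$. Its volume is $\kappa^{d/2}\operatorname{vol}\Omega$, and $\operatorname{vol}\Omega\cdot\sup f\ge1/2$. Hence $Z\ge\frac12e^{-8d}\kappa^{d/2}$.

By (C), the density of $\nu$ is now at most $e^{Cd}\kappa^{-d/2}$. Inequality (1) gives the determinant bound, and hence $2E_\nu S\ge\operatorname{tr}\Sigma\ge c\kappa d$.

For $\beta\le2$ we have $E_\nu S\le E_\mu S\le2d$. For $\beta\ge2$, convexity of $\log Z$ in $\beta$ gives
$$\tfrac\beta2E_\nu S\le\log Z(x,\beta/2)-\log Z(x,\beta)\le Cd.\qquad∎$$

We approach $X$ by the stochastic localization of Eldan (2013), in the form described by Klartag and Lehec (2024, Section 2). Let $B_t$ be a Brownian motion independent of $X$, and let $\mathcal F_t$ be the filtration of $tX+B_t$. Given $\mathcal F_t$, the law of $X$ is $\nu_{X+B_t/t,\,t}$. Its mean $a_t$ and covariance $\Gamma_t$ satisfy
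$$da_t=\Gamma_t\,dW_t,\qquad\Gamma_t\le I/t,\qquad a_t\to X\ \text{ a.s.},$$
where $W$ is an $\mathcal F_t$-Brownian motion. Put
$$J_t(\beta)=\beta^2\operatorname{tr}\big(\Gamma_t\,\Sigma(a_t,\beta)\,\Gamma_t\big).$$

**Lemma 3.** *Fix $t_0\ge1$. With probability at least $1-C/d$, the whole path $a_t$ lies in $\Omega$ and*
$$\int_{t_0}^\infty J_t(\beta)\,dt\ge c\,\beta^2\kappa(\beta)\,d/t_0\qquad\text{for all }\beta>0.$$

**Proof:** By convexity, $e^{(V(a_t)-V_0)/2}$ and $|a_t|^2$ are bounded by the conditional expectations of the same functions of $X$. Doob's inequalities, with (3) and (B), show that $X$ and all $a_t$ lie in $\Omega$ with probability at least $1-C/d$.

Call $t\ge t_0$ *good* if $|B_t|^2\le2dt$. Each $t$ fails to be good with probability at most $2/d$. By Fubini's theorem and Markov's inequality, with probability at least $1-4/d$ the good times carry half of the measure $t^{-2}dt$ on $[t_0,\infty)$.

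If $X\in\Omega$ and $t$ is good, Lemma 2 gives
$$Z(X+B_t/t,\,t)\ge e^{-|B_t|^2/t}Z(X,2t)\ge e^{-Cd}t^{-d/2}.$$
By (C) and (1), $(\det\Gamma_t)^{1/d}\ge c/t$. The arithmetic–geometric mean inequality and Lemma 2 now yield
$$J_t(\beta)\ge\beta^2d\,\big(\det\Gamma_t^2\cdot\det\Sigma(a_t,\beta)\big)^{1/d}\ge c\beta^2\kappa d/t^2 .$$
Integrate over the good times. ∎

Define $\beta_*=\sqrt{L/d}$ if $L\le d$, and $\beta_*=e^{2L/d}$ if $L>d$. In both cases
$$d\min(\beta_*,1)^2=N.\tag{4}$$

**Lemma 4.** *With probability at least $1-C/N$, we have $c\beta_*\le\beta_n(X)\le C\beta_*$.*

**Proof:** We first show that every isotropic log-concave $\xi$ in $\mathbb R^d$ satisfies
$$E\,e^{-s(|\xi|^2-d)}\le e^{Cs^2d},\qquad s>0.\tag{5}$$
Brazitikos and Milman (2026) obtain sharp estimates of this kind by Gaussian tilts. The following short argument suffices here.

Tilt the law of $\xi$ by $e^{-s|y|^2}$. Let $M_s$ be the matrix of second moments of the tilted law and let $\Delta(s)=d-\operatorname{tr}M_s$. Then $\Delta'=\operatorname{Var}_s|y|^2$ and $\Delta\le-\log\det M_s$.

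The vector $z=M_s^{-1/2}y$ has mean of length at most $1$ and covariance at most $I$. Centre it, add an independent normal vector to make it isotropic, and apply (B) and conditional Jensen. This gives $\operatorname{Var}_s|z|^2\le Cd$. Hence
$$-\frac{d}{ds}\log\det M_s=\operatorname{Cov}_s(|y|^2,|z|^2)\le C\sqrt{d\,\Delta'} .$$
Integration and Cauchy–Schwarz give $\Delta(s)\le C\sqrt{ds\,\Delta(s)}$, so $\Delta(s)\le Cds$. Since $\Delta$ is the logarithmic derivative of the left side of (5), that inequality follows.

Next put
$$\Lambda(x,\beta)=\log Z(x,\beta)+\tfrac\beta2(|x|^2+d)=\log\int e^{\beta\langle x,y\rangle-\beta(|y|^2-d)/2}\mu(dy).$$
This function is nonnegative, convex in $\beta$, and zero at $\beta=0$. Moreover $K=\beta\,\partial_\beta\Lambda-\Lambda$. We claim that for each fixed $\beta\le1$, with probability at least $1-C/(\beta^2d)$,
$$c\beta^2d\le\Lambda(X,\beta)\le C\beta^2d.\tag{6}$$

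For the upper bound, apply (5) to $\xi=(X-X')/\sqrt2$, with $X'$ an independent copy of $X$. It gives $EZ(X,\beta)\le e^{-\beta d+C\beta^2d}$. Use Markov's inequality for $Z(X,\beta)$, and (B) for the event $|X|^2-d>\beta d$.

For the lower bound, note that $\nabla_x\Lambda=\beta b$ and $\nabla_x^2\Lambda=\beta^2\Sigma$. By Itô's formula,
$$\Lambda(X,\beta)=\Lambda(a_1,\beta)+\beta\int_1^\infty\langle b(a_t,\beta),\Gamma_t\,dW_t\rangle+\frac12\int_1^\infty J_t(\beta)\,dt .$$
On $\Omega$ we have $|b|^2\le Cd$ by Lemma 2. The middle term, stopped on leaving $\Omega$, therefore has variance at most $C\beta^2d$. Lemma 3 and Chebyshev's inequality complete the proof of (6).

Convexity gives, for $0<\theta<1$,
$$\theta\Lambda(x,\beta)-\Lambda(x,\theta\beta)\le K(x,\beta)\le\Lambda(x,2\beta).$$
Take $\theta$ to be a small constant and apply (6) at $\theta\beta$, $\beta$ and $2\beta$. For each $\beta\le1/2$ we get $K(X,\beta)\asymp\beta^2d$ with probability at least $1-C/(\beta^2d)$. Consequently, with probability at least $1-C/N$, we have $\beta_n(X)\ge c\sqrt{N/d}$, and also $\beta_n(X)\le C\sqrt{L/d}$ if $L\le cd$.

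Finally, for $x\in\Omega$, Lemma 2 gives $\beta_n(x)\le Ce^{2L/d}$. It also shows that either $\beta_n(x)\ge ce^{2L/d}$ or $L\le Cd$. These bounds cover the remaining cases. ∎

The next lemma is the main step.

**Lemma 5.** *With probability at least $1-C/N$,*
$$\sigma(X,\beta_n(X))\ge cN^{1/4}(\log N)^{-3/4}.$$

**Proof:** Fix $\beta$. We have $\nabla_x\log Z=\beta(b-x)$ and $\nabla_x^2\log Z=\beta^2\Sigma-\beta I$. Apply $\beta^2\partial_\beta^2$ to both identities. Each derivative in $\beta$ adds the argument $-S$ to a joint cumulant. So, for a positive semidefinite matrix $Q$ and $g(y)=\langle Q\bar y,\bar y\rangle$,
$$\nabla_xq=\beta E_\nu[(U^2-2U)\bar y],$$
$$\operatorname{tr}(Q\nabla_x^2q)=\beta^2\Big(2\operatorname{tr}Q\Sigma+\operatorname{Cov}_\nu(U^2-4U,\,g)-2\big\langle QE_\nu[U\bar y],E_\nu[U\bar y]\big\rangle\Big).$$

By (A), $\operatorname{Var}_\nu g\le4\beta^{-1}\|Q\|\operatorname{tr}Q\Sigma$. With Lemma 1(a), the covariance term is therefore bounded in absolute value by
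$$C\sigma^2\big(\beta^{-1}\|Q\|\operatorname{tr}Q\Sigma\big)^{1/2}\le\operatorname{tr}Q\Sigma+C\sigma^4\|Q\|/\beta .$$
Using $\Sigma\le I/\beta$ for the other terms, we obtain at every $x$
$$|\nabla_xq|^2\le C\sigma^4\beta,\qquad\operatorname{tr}(Q\nabla_x^2q)\ge\beta^2\operatorname{tr}Q\Sigma-C\sigma^4\beta\|Q\|.\tag{7}$$

Let $h,R\ge1$ and put $\varphi(x)=e^{-q(x,\beta)/h}$. Separating the cases $q\le2Rh$ and $q>2Rh$ shows that $\sigma^4\varphi\le Ch^2(R^2\varphi+e^{-R})$. By (7) with $Q=\Gamma_t^2$, the Itô drift of $\varphi(a_t)$ is at most
$$-\frac{J_t(\beta)}{2h}\,\varphi(a_t)+\frac{C_0h\beta}{t^2}\big(R^2\varphi(a_t)+e^{-R}\big),$$
where $C_0$ is universal. Take $t_0\ge\max(1,\beta)hR^2$ and define
$$I_t=\frac1{2h}\int_{t_0}^tJ_s(\beta)\,ds,\qquad w_t=\exp\Big(\min(I_t,R)-C_0h\beta R^2\int_{t_0}^t\frac{ds}{s^2}\Big).$$
The drift of $w_t\varphi(a_t)$ is at most $C_0h\beta t^{-2}$. Its stochastic integral is a square integrable martingale, because $w$ and $\nabla\varphi$ are bounded and $\Gamma_t\le I/t$. Thus $E[w_\infty\varphi(X)]\le1+C_0$. Since $w_\infty\ge e^{R-C_0}$ when $I_\infty\ge R$,
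$$P[\,q(X,\beta)\le h,\ I_\infty\ge R\,]\le Ce^{-R}.\tag{8}$$

Now let $\beta$ range over the interval $[c\beta_*,C\beta_*]$ of Lemma 4. Choose
$$R=2\log N,\qquad h=c_1\sqrt{N/R^3},\qquad t_0=\max(1,C\beta_*)\,hR^2 .$$
On the event of Lemma 3, and for all these $\beta$ at once, (4) gives $I_\infty\ge cN/(hR)^2$. This is at least $R$ when $c_1$ is small.

Apply (8) at $O(\sqrt h)$ values of $\beta$ whose logarithms form a $c/\sqrt h$-net. Outside an event of probability $C/d+C\sqrt h\,e^{-R}\le C/N$, we have $\sigma(X,\beta)\ge\sqrt h$ at every point of the net. By Lemma 1(a), $\sigma(X,\beta)\ge\sqrt h/2$ on the whole interval. Lemma 4 finishes the proof. ∎

**Proof of Theorem 1:** We may assume that $n$ exceeds a large universal constant, since otherwise $G$ can be taken empty.

*Suppose first that $d>L^{9/10}$.* Then $N\ge L^{9/10}$. Let $G$ consist of the points of $\Omega$ at which the conclusions of Lemmas 4 and 5 hold. For $x\in G$ and $\beta=\beta_n(x)$ we have $\sigma\ge L^{0.22}$. Lemma 1(b) therefore covers all radii in (i).

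Put $\alpha=2m$. Lemma 2 and (4) give $\alpha\asymp\beta\kappa d\asymp\sqrt{dN}$. By (A), $q\le2\beta E_\nu S$, so $m\ge\sigma^2/2$. With $t=\beta r^2/2$, Lemma 1(b) now yields
$$\iota_x(r)=2t\,(\log F)'(t)=\alpha\,(1+O(1/\sigma)).$$
This proves (i).

*Suppose next that $d\le L^{9/10}$.* Take $\alpha=d$. Put $s=2d+2\log L$ and $D=\{V\le V_0+s\}$. By (3), $\mu(D)\ge1-1/L$.

By (D), each half-space $\{\langle v,y\rangle\ge1/4\}$ with $|v|=1$ has mass greater than $1/10$. The convex set $D$ therefore contains $B(0,1/4)$. Let $\delta=L^{-2}$ and $G=(1-\delta)D$. Jensen's inequality and (3) give $V(0)\le V_0+2d$. Hence $V((1-\delta)y)\le V(y)+2\delta d$, and
$$\mu(G)\ge(1-\delta)^de^{-2\delta d}\mu(D)\ge1-C/L .$$

For $x\in G$ we have $B(x,\delta/4)\subset D$. By convexity, $V$ is $CL^3$-Lipschitz on $B(x,\delta/8)$. The identity
$$\mu(B(x,r))=r^d\int_{|z|\le1}f(x+rz)\,dz$$
then gives $\iota_x(r)=d+O(1/L)$ for $r\le L^{-4}$. Since $\sup f\ge c^d$ by (1),
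$$\mu(B(x,L^{-4}))\ge e^{-Cd\log L}\ge n^{-1/2}.$$
All radii in (i) are thus below $L^{-4}$, and (i) follows.

*It remains to deduce (ii).* The probability in (ii) differs from $\exp\{-n\mu(B(x,ur_n))\}$ by $O(1/n)$. On the range covered by (i),
$$\log n\mu(B(x,ur_n))=(1+O(\varepsilon))\,\alpha\log u .$$
The function $z\mapsto ze^ze^{-e^z}$ is bounded, so the error in (ii) is $O(\varepsilon)$ on this range. Outside it, monotonicity puts both terms within $Ce^{-c/\varepsilon}$ of the same value, $0$ or $1$. ∎

**Remark.** We do not claim that the exponent $1/5$ is optimal. For large $N$ the proof also gives (ii) with error $CN^{-1/4}(\log N)^{3/4}$, outside a set of measure $C/N$.

**Example.** Exceptional points do occur. Let $f(y)$ be proportional to $\exp\{-\frac d2(|y|-1)_+\}$, which is isotropic up to scale. Take $x=0$ and $n=\lfloor1/\mu(B(0,1))\rfloor$. As $d\to\infty$ we have $n\to\infty$ and
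$$n\mu(B(0,1+u/d))\to\begin{cases}e^u,&u\le0,\\ 2e^{u/2}-1,&u\ge0.\end{cases}$$
The logarithm of this limit is not linear in $u$, so no Weibull approximation holds at the origin.

**Example.** A condition on the covariance is needed. For the uniform law on $[0,1]\times[0,1/n]$ and typical $x$, the quantity $n\mu(B(x,u/n))$ equals $\pi u^2$ for small $u$. It is close to $2u$ for large fixed $u$. Hence no single index describes the nearest distance.

**Example.** For the standard normal law, $\nu_{x,\beta}$ is $N(\beta x/(1+\beta),\,I/(1+\beta))$. For typical $x$ and $1\ll\log n\ll d$, one finds $K\sim\frac34d\beta^2$ and $2m\sim2d\beta$ at $\beta=\beta_n(x)$. Thus $\alpha_n(x)\sim4\sqrt{d\log n/3}$.

## 3. The Normal Limit in Infinite Dimension.

We now fix $\mu$ on an infinite-dimensional separable Hilbert space $\mathcal H$. With the notation of Section 2, put
$$b_n(x)=b(x,\beta_n(x)),\qquad s_n(x)=\tfrac12r_n(x)^2 .$$

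**Theorem 2.** *Let $\mu$ be log-concave on $\mathcal H$ and not carried by a closed affine hyperplane. Let $\Pi$ be an orthogonal projection of finite rank, and let $\gamma$ be the standard normal law on its range. As $n\to\infty$, the point process*
$$\Big\{\Big(\beta_n(x)\big(\tfrac12|X_i-x|^2-s_n(x)\big),\ \sqrt{\beta_n(x)}\;\Pi\big(X_i-b_n(x)\big)\Big):\ i\le n\Big\}$$
*converges in law to a Poisson process with mean measure $e^u\,du\times\gamma$. The point belonging to $X_n^*(x)$ converges in law to $(\zeta,\xi)$, where $P[\zeta>u]=\exp(-e^u)$ and $\xi$ is independent of $\zeta$ with law $\gamma$. Both convergences hold in $\mu$-probability with respect to $x$.*

**Proof:** We use one more known result (Ambrosio, Savaré and Zambotti, 2009, Theorem 1.2).

**(E)** For such a $\mu$, the form $\int|\nabla\psi|^2d\mu$, defined on bounded $C^1$ functions with bounded gradient, is closable in $L^2(\mu)$.

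*Step 1: the derivative of $b_n$.* By the implicit function theorem, $\beta_n$ and $b_n$ are $C^1$ on $\mathcal H$. Move $x$ in a direction $v$, and let $\dot\beta$ be the resulting derivative of $\beta_n$. The logarithm of $d\nu_{x,\beta_n(x)}/d\mu$ has derivative
$$\ell=\beta\langle v,\bar y\rangle-\dot\beta\,(S-E_\nu S).$$
Because $K$ stays constant, $\operatorname{Cov}_\nu(\ell,S)=0$. This determines $\dot\beta$. The derivative of $b_n$ in the direction $v$ is $E_\nu[\ell\,\bar y]$. Writing $\rho=E_\nu[U\bar y]$, we obtain
$$A_n(x):=Db_n(x)=\beta\,(\Sigma-\rho\otimes\rho/q),\qquad0\le A_n\le\beta\Sigma\le I.\tag{9}$$

*Step 2: $A_n\to I$.* The law $\nu$ minimizes $\beta\int S\,d\nu'$ plus the relative entropy of $\nu'$ with respect to $\mu$. The law $\mu(\,\cdot\,|B(x,r_n))$ has the same relative entropy, namely $\log n$. Comparing the two gives $E_\nu S\le s_n$. Hence $|b_n(x)-x|\le r_n(x)$, which tends to $0$ on the support of $\mu$.

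Fix $v\in\mathcal H$. The functions $\psi_n=\arctan\langle v,b_n\rangle$ converge in $L^2(\mu)$ to $\psi=\arctan\langle v,\cdot\rangle$. Their gradients are bounded by $|v|$. By (E), $\nabla\psi_n\to\nabla\psi$ weakly in $L^2(\mu;\mathcal H)$. Testing against the constant vector $v$ gives
$$\int\frac{|v|^2-\langle A_n(x)v,v\rangle}{1+\langle v,x\rangle^2}\,\mu(dx)\to0 .$$
The integrand is nonnegative by (9). Therefore $\Pi A_n\Pi\to\Pi$ in $\mu$-probability for every finite-rank orthogonal projection $\Pi$.

*Step 3: $\sigma\to\infty$.* Let $\Pi$ have rank $k\ge2$. Fix $x$ and put $g(\beta)=\beta\operatorname{tr}\Pi\Sigma(x,\beta)$, so that $g\le k$. By (A),
$$\beta g'(\beta)=g-\beta\operatorname{Cov}_\nu(U,|\Pi\bar y|^2)\ge g-2\sigma\sqrt k .$$
Suppose that $g\ge k-1$ and $\sigma=\sigma_0\le c_2\sqrt k$ at some value of $\beta$. By Lemma 1(a), $\sigma\le2\sigma_0$ while $\log\beta$ increases by $c/\sigma_0$. If $c_2$ is small, then $\beta g'\ge k/4$ throughout this interval, and $g$ increases by more than $1$. This contradicts $g\le k$.

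Thus $g\ge k-1$ implies $\sigma>c_2\sqrt k$. By Step 2 and (9), and since $k$ is arbitrary, $\sigma(x,\beta_n(x))\to\infty$ in $\mu$-probability.

*Step 4: a local limit theorem.* Return to the projection $\Pi$ of the theorem. By passing to almost surely convergent subsequences, it suffices to treat a fixed $x$ and a sequence of $n$ along which $\sigma\to\infty$ and $\Pi A_n\Pi\to\Pi$.

With $(Y,T)$ as in (2), put
$$w=\sqrt\beta\,\Pi(Y-b),\qquad\tau=(T-m)/\sigma .$$
The pair $(w,\tau)$ has mean zero and a log-concave density $p_n$. By (9), $\operatorname{Cov}(w)\to I$ and $\beta|\Pi\rho|^2/q\to0$. The latter implies $\operatorname{Cov}(w,\tau)\to0$.

Along a further subsequence, $p_n$ therefore converges to an isotropic log-concave density $p$. The convergence is locally uniform away from the boundary of the support, and the $p_n$ have a common exponential bound (cf. Cule and Samworth, 2010).

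The function $\beta S(y)-\frac12|w(y)|^2$ is convex in $y$. It follows from (2) that the density of $(w,\,T-\frac12|w|^2)$ is $e^{-|w|^2/2}$ times a log-concave function. The shift $|w|^2/(2\sigma)$ vanishes in the limit, so
$$p(w,\tau)=e^{-|w|^2/2}\chi(w,\tau),\qquad\chi\text{ log-concave}.$$

By Prékopa's theorem, the $w$-marginal of $p$ satisfies (A) with $\beta=1$. Its covariance is $I$, so equality holds in (A) for all linear functions. Taking the first variation at a linear function gives $E[w\varphi(w)]=E\nabla\varphi(w)$ for all test functions $\varphi$. This identity characterizes $\gamma$.

Consequently $\int\chi(w,\tau)\,d\tau$ does not depend on $w$. This is the equality case of the Prékopa–Leindler inequality. By Dubuc (1977), the sections $\chi(w,\cdot)$ are translates of one function, by an amount affine in $w$. Since $w$ and $\tau$ are uncorrelated under $p$, that amount is constant. Hence
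$$p(w,\tau)=\gamma(w)\,p_0(\tau),$$
where $p_0$ is positive near $0$ by (D). It follows that, whenever $\tau_n\to0$, the conditional law of $w$ given $\tau=\tau_n$ tends to $\gamma$ in total variation. The limit does not depend on the subsequence.

*Step 5: conclusion.* By (2), the law of $Y$ given $T=t$ is $\mu(\,\cdot\,|\beta S\le t)$. Take $t=\beta s_n+u$ with $u$ fixed. Lemma 1(b) gives $(t-m)/\sigma\to0$ and $nF(t)\to e^u$. So, for every Borel set $A$ in the range of $\Pi$,
$$n\,\mu\big\{y:\ \beta(S(y)-s_n)\le u,\ \sqrt\beta\,\Pi(y-b_n)\in A\big\}\to e^u\gamma(A).$$
This implies the Poisson convergence on every set $(-\infty,u]\times\operatorname{range}\Pi$. Selecting the point with the smallest first coordinate gives the last assertion. ∎

**Remark.** Let $\mu$ be a log-concave law with a density on $\mathbb R^d$. At almost every $x$, the theorem of de Haan and Resnick gives a limit with density proportional to $\exp(-|y|^d)$. Thus, for log-concave laws of full dimension and typical $x$, the closest observation is asymptotically normal in dimensions $2$ and $\infty$ and in no other. In infinite dimension the limit is white noise, so the convergence cannot hold in the norm topology.

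## 4. Dimension Estimation.

Let $R_1<R_2<\cdots$ be the ordered distances from $x$ to the observations. The estimator of Levina and Bickel (2004), which is Hill's estimator applied at $x$, is
$$\hat\alpha_k=(k-1)\Big/\sum_{i<k}\log(R_k/R_i).$$

**Corollary.** *In the setting of Theorem 1, let $x\in G$ and $2\le k\le e^{1/(2\varepsilon)}$. There is a standard gamma variable $\Theta$ with shape $k-1$ such that, with probability at least $1-2e^{-1/(2\varepsilon)}$,*
$$\hat\alpha_k=\alpha_n(x)\,\frac{k-1}{\Theta}\,(1+O(\varepsilon)).$$

**Proof:** The variables $U_i=\mu(B(x,R_i))$ are uniform order statistics. By Rényi's representation, $\Theta=\sum_{i<k}\log(U_k/U_i)$ has the stated law. Moreover
$$P[nU_1<e^{-1/\varepsilon}]\le e^{-1/\varepsilon},\qquad P[nU_k>e^{1/\varepsilon}]\le ke^{-1/\varepsilon}.$$
Outside these two events, Theorem 1(i) gives $\log(U_k/U_i)=\alpha(1+O(\varepsilon))\log(R_k/R_i)$ for all $i<k$. Sum over $i$. ∎

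Let $n\to\infty$ and $k\to\infty$ within the stated range, and let $x$ be a further observation. Then $\hat\alpha_k/\alpha_n(x)\to1$ in probability, uniformly in $d$ and in the isotropic log-concave law. In particular, with probability tending to one,
$$\hat\alpha_k\asymp\min\big(d,\sqrt{d\log n}\big).$$
The estimator therefore has the order of the true dimension precisely when $\log n$ is at least of order $d$. With fewer observations the Weibull model still fits, but its index is not the dimension. A good fit is thus no evidence that the dimension has been found. Eckmann and Ruelle (1992) gave an earlier heuristic argument that exponentially many observations are needed for the correlation dimension.

The same calculation applies to the density estimate $\hat f_k=k/(n\operatorname{vol}B(x,R_k))$ of de Haan and Resnick. If $k\to\infty$ and $2k\le e^{1/(2\varepsilon)}$, then
$$\log_2(\hat f_{2k}/\hat f_k)=1-(1+o_P(1))\,d/\alpha_n(x).$$
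This tends to $-\infty$ when $\log n=o(d)$. In that range the two estimates cannot both be ratio-consistent, for any isotropic log-concave law.

## Acknowledgement.

The planar normal limit, which suggested Theorem 2, is credited by de Haan and Resnick to A. A. Balkema. Exponential tilting is the classical approach to small ball probabilities; cf. Lifshits (1997). Stochastic localization is due to R. Eldan.
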